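# On the Gap between the Hypergraphic and the Flow-Balance Relaxation of the Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polzin and Vahdati Daneshmand showed that the relaxation of the Steiner problem by spanning trees in hypergraphs is strictly stronger than the directed cut relaxation with flow-balance constraints. We prove that in general networks the ratio of the two values can exceed $32/27\approx1.185$. The previous lower bounds were $8/7$ for this ratio and $36/31$ for the integrality gap of the flow-balance relaxation; both are improved to $32/27$. The bound persists if one adds, separately for each set of at most a small constant fraction of the terminals, all valid inequalities for connecting that set to the root. The networks are obtained by a compactness argument and are not geometric.

**Keywords:** Steiner problem; Hypergraphic relaxation; Flow-balance constraints; Integrality gap

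## 1 Introduction

The Steiner problem asks for a cheapest tree that connects given terminals in a network. Two kinds of linear relaxations are central to its study. The directed cut relaxation (Wong [16]) has one variable for each arc, and is often strengthened by the flow-balance constraints of Koch and Martin [8]. The hypergraphic relaxation (Warme [15]) has one variable for each full Steiner tree.

Polzin and Vahdati Daneshmand [13] proved that several forms of the hypergraphic relaxation are equivalent, and that they are strictly stronger than the directed cut relaxation, even with flow-balance constraints. Their example for the latter statement has ratio $18/17$. The relaxations are now known to coincide in quasi-bipartite networks (Chakrabarty, Könemann and Pritchard [4]) and in networks without a claw of Steiner vertices (Feldmann, Könemann, Olver and Sanità [5]). In general, their ratio is at most $12/7$ (Paschmanns and Traub [11]).

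The work closest to ours is that of Vicari [14]. He showed that without flow-balance constraints the ratio can approach $6/5$. His bound is already a gap between the directed cut relaxation and its strengthening, so it does not carry over to the stronger relaxation. For the relaxation with flow-balance constraints, he records two lower bounds [14, Table 1]:

- $8/7\approx1.143$ for the ratio to the hypergraphic relaxation, essentially from [5];
- $36/31\approx1.161$ for the integrality gap, essentially from Byrka, Grandoni, Rothvoß and Sanità [1].

To our knowledge, neither has been improved since.

In this paper, we raise both bounds to $32/27$ (Theorem 1). We first construct networks whose vertices are superadditive set functions; on these the hypergraphic relaxation is exact. Then we bound every dual solution of the flow-balance relaxation by following it along a random path. Finally, we combine many copies of one such network. The gap then survives the two-terminal constraints of Liu [10], and even the corresponding constraints for linearly many terminals at a time.

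Several ideas come from earlier work. Reading dual solutions as embeddings is due to Chakrabarty, Devanur and Vazirani [3]. Vicari [14] built gap instances around a simplex whose corners are the terminals, and continuous flows in a simplex appear in work on multiway cuts by Chakarov and Makarychev [2]. The hypergraphic relaxation is known to be exact when a terminal spanning tree is optimal (see [4]). Linearizing a Lipschitz map is a classical technique (Lindenstrauss [9]), and Lemma 4 is akin to computing a projection constant (Grünbaum [7]).

### 1.1 Definitions

We use the notation of [13]. A **network** $G=(V,E,c)$ is a connected graph with positive edge costs and a set $R\subseteq V$ of **terminals**. The other vertices are **Steiner vertices**. A cheapest tree containing $R$ is a **Steiner minimal tree (SMT)**.

We fix a root $z_1\in R$ and put $R_1=R\setminus\{z_1\}$. The arc set $A$ contains both orientations of each edge, with the cost of that edge. The arcs entering and leaving a vertex set $W$ are denoted by $\delta^-(W)$ and $\delta^+(W)$, and $y(A')$ means $\sum_{a\in A'}y_a$. The optimal value of a program $P$ is $v(P)$.

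A **full Steiner tree (FST)** is a tree with at least one edge whose leaves are exactly its terminals. For an FST $T$, we write $c_T$ for its cost and $|T|$ for its number of terminals. Every SMT splits at its inner terminals into FSTs, for which $\sum(|T|-1)=|R|-1$.

## 2 Formulations and Relaxations

Let $F$ be a set of FSTs that contains the FSTs of some SMT, for example the set of all FSTs. Warme's relaxation is

$$
\begin{aligned}
\boxed{LP_{FST}}\qquad \sum_{T\in F}c_TX_T&\to\min,\\
\sum_{T\in F}(|T|-1)X_T&=|R|-1,&&(1.1)\\
\sum_{T:\,T\cap S\ne\emptyset}(|T\cap S|-1)X_T&\le|S|-1\quad(\emptyset\ne S\subset R),&&(1.2)\\
0\le X_T&\le1\quad(T\in F).&&(1.3)
\end{aligned}
$$

By [13, Lemmas 2 and 3], the directed hypergraphic relaxations have the same value. The directed cut relaxation with flow-balance constraints is

$$
\begin{aligned}
\boxed{LP_{C+FB}}\qquad \sum_{a\in A}c_ay_a&\to\min,\\
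y(\delta^-(W))&\ge1\quad(z_1\notin W,\ W\cap R_1\ne\emptyset),&&(2.1)\\
y(\delta^-(u))&\le y(\delta^+(u))\quad(u\in V\setminus R),&&(2.2)\\
0\le y_a&\le1\quad(a\in A).&&(2.3)
\end{aligned}
$$

For $Q\subseteq R_1$, let $\mathcal P_Q$ consist of all $y\in\mathbb R^A$ that dominate a convex combination of incidence vectors of arborescences rooted at $z_1$ and containing $Q$. For $q\ge1$, the relaxation $LP_{qT+FB}$ is $LP_{C+FB}$ together with

$$
y\in\mathcal P_Q\qquad(Q\subseteq R_1,\ |Q|\le q).\tag{2.4}
$$

For $q=1$ this is $LP_{C+FB}$ itself, and for $q=|R|-1$ its value is the cost of an SMT.

Liu's two-terminal relaxation $LP_{2T}$ (see [10, 12]) is of a similar kind. Separately for each pair of terminals, it asks for a common flow and two individual flows whose sum is at most $y$. The common flow plus either individual flow must send one unit from $z_1$ to the respective terminal.

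**Theorem 1** There are a constant $\alpha>0$ and rooted networks with arbitrarily many terminals and $O(|R|^2)$ vertices for which the following holds.

(a) An SMT costs $|R|-1$, and $v(LP_{FST})=|R|-1$ for every set $F$ that contains the FSTs of an SMT.

(b) For all $q$ with $1\le q\le\alpha|R|$,
$$v(LP_{qT+FB})<\tfrac{27}{32}\,(|R|-1).$$
The same bound holds if the constraints of $LP_{2T}$ are added.

In particular, the worst-case ratio $v(LP_{FST})/v(LP_{C+FB})$ and the integrality gap of $LP_{C+FB}$ both exceed $32/27$. Since $q=|R|-1$ gives an exact relaxation, the range of $q$ is best possible up to the value of $\alpha$.

## 3 Networks of Superadditive Set Functions

Let $Z_1$ be a set of $n\ge7$ elements, and let $Z=Z_1\cup\{z_1\}$ with $z_1\notin Z_1$. Let $\Gamma$ be the set of all functions $p:2^Z\to[0,1]$ with $p(\emptyset)=0$ and

$$
p(S)+p(S')\le p(S\cup S')\qquad(S\cap S'=\emptyset).
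$$

We regard $\Gamma$ as a polytope in the space with one coordinate for each nonempty $S\subseteq Z$. Throughout, $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it. The polytope has diameter 1. It has interior points, since $p(S)=|S|^2/(2|Z|^2)$ satisfies strictly all its inequalities for nonempty sets.

For $t\in Z$, define $e_t\in\Gamma$ by $e_t(S)=1$ if $t\in S$ and $e_t(S)=0$ otherwise. We identify $t$ with $e_t$. For a finite set $U$ with $Z\subseteq U\subseteq\Gamma$, let $G(U)$ be the complete graph on $U$ with costs $c_{pp'}=\|p-p'\|$, terminals $Z$ and root $z_1$. Any two terminals have distance 1.

**Lemma 1** Every FST $T$ in $G(U)$ satisfies $c_T\ge|T|-1$.

**Proof:** Root $T$ at one of its terminals $t$. For a vertex $p\ne t$ of $T$, let $S_p$ be the terminal set of the subtree rooted at $p$, and let $C_p$ be the cost of this subtree. We claim that
$$p(S_p)\ge|S_p|-C_p.$$
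For a leaf, both sides equal 1. For an inner vertex $p$, the sets $S_{p'}$ of its children $p'$ partition $S_p$. Superadditivity and induction give
$$
p(S_p)\ge\sum_{p'}p(S_{p'})\ge\sum_{p'}\bigl(p'(S_{p'})-c_{pp'}\bigr)\ge|S_p|-C_p .
$$
Now let $p$ be the only child of $t$. Since $t\notin S_p$, we get
$$0=e_t(S_p)\ge p(S_p)-c_{tp}\ge|T|-1-c_T.\qquad\square$$

Let $b(U)$ be the value of $LP_{C+FB}$ on $G(U)$ with the upper bounds $y_a\le1$ omitted; they will be restored in Section 5. Put
$$\beta_n=\inf_U b(U).$$

Consider real functions $\varphi_t$ $(t\in Z_1)$ and $h$ on a common domain. We call this system **admissible** if $h\ge0$ and
$$
\Phi_B:=\sum_{t\in B}\varphi_t-h
$$
is 1-Lipschitz for every $B\subseteq Z_1$. Then $h=-\Phi_\emptyset$ is 1-Lipschitz, and $\varphi_t=\Phi_{\{t\}}-\Phi_\emptyset$ is 2-Lipschitz.

**Lemma 2** There is an admissible system on $\Gamma$ with
$$
h(e_t)=0\ \ (t\in Z),\qquad \varphi_t(e_{z_1})=0\ \ (t\in Z_1),\qquad \sum_{t\in Z_1}\varphi_t(e_t)\ge\beta_n .\tag{3}
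$$

**Proof:** Fix $U$. By the max-flow min-cut theorem, (2.1) can be replaced by unit flows $f^t\le y$ from $z_1$ to each $t\in Z_1$. The resulting program is feasible and bounded.

Its dual has variables $\varphi_t(p)$ for flow conservation, $\mu^t_a\ge0$ for $f^t_a\le y_a$, and $h(p)\ge0$ for (2.2). We put $h=0$ at terminals. The dual maximizes $\sum_t(\varphi_t(e_t)-\varphi_t(e_{z_1}))$ subject to
$$
\varphi_t(p')-\varphi_t(p)\le\mu^t_a,\qquad \sum_t\mu^t_a+h(p)-h(p')\le c_a
$$
for all arcs $a$ from $p$ to $p'$. These constraints imply $\Phi_B(p')-\Phi_B(p)\le\|p-p'\|$ for every $B$. After adding a constant to each $\varphi_t$, an optimal dual solution is therefore an admissible system on $U$ that satisfies (3).

Apply this to finite sets $U_1\subseteq U_2\subseteq\dots$ whose union is dense in $\Gamma$. All the resulting functions are bounded by 2 in absolute value, so a diagonal subsequence converges at every point of the union. The limit is admissible, satisfies (3), and extends to $\Gamma$ by continuity. □

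**Lemma 3** For every admissible system on $\Gamma$ and every $\varepsilon\in(0,1)$, there is a smooth admissible system on an open neighbourhood of $\Gamma$ whose functions differ from the given ones by at most $2\varepsilon$ on $\Gamma$.

**Proof:** Let $\rho$ be a smooth probability density with compact support in the interior of $\Gamma$. Replace each function $g$ of the system by
$$
\tilde g(p)=\int g\bigl((1-\varepsilon)p+\varepsilon p'\bigr)\rho(p')\,dp' .
$$
For $p$ close enough to $\Gamma$ and $p'$ in the support of $\rho$, the argument of $g$ lies in $\Gamma$. So $\tilde g$ is defined on a neighbourhood of $\Gamma$, and it is smooth because it is a rescaled convolution.

The map $g\mapsto\tilde g$ is linear, preserves nonnegativity and does not increase Lipschitz constants. For $p\in\Gamma$, the argument of $g$ is within $\varepsilon$ of $p$, which gives the error bound. □

## 4 Relation to the Flow-Balance Relaxation

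In this section, we bound $\beta_n$. The main tool is an inequality for the derivatives of an admissible system at a single point. It rests on a finite computation, in which the following numbers appear.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\gamma_k$ | 1 | 5/3 | 9/4 | 5/2 | 79/27 | 65/21 |
| $\gamma_k/(k-1)$ | 1 | 5/6 | 3/4 | 5/8 | 79/135 | 65/126 |

For a set $K$ and $B\subseteq K$, let $\sigma_B\in\{-1,1\}^K$ be the vector that equals $1$ exactly on $B$.

**Lemma 4** Let $|K|=k$ with $2\le k\le7$. There are weights $w_B\ge0$ $(B\subseteq K)$ with sum $\gamma_k$ such that for every $S\subseteq K$ there are coefficients $d_B\in[-1,1]$ with
$$
\sum_{B\subseteq K}w_Bd_B\,\sigma_B=\sigma_S-\Bigl(\frac{2|S|}{k}-1\Bigr)\mathbf 1 .\tag{4}
$$

**Proof:** Put $s=|S|$. The right-hand side of (4) equals $2-2s/k$ on $S$ and $-2s/k$ outside $S$. It vanishes for $S=\emptyset$ and changes sign when $S$ is complemented. So we may assume $1\le s\le k/2$.

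We let $w_B=w_\ell$ and $d_B=d_{\ell,i}$ depend only on $\ell=|B|$ and $i=|B\cap S|$. The vector $\sum_{|B|=\ell}d_B\sigma_B$ is then constant on $S$ and constant outside $S$. Its two values form the pair
$$
\sum_i d_{\ell,i}\binom si\binom{k-s}{\ell-i}\left(\frac{2i}{s}-1,\ \frac{2(\ell-i)}{k-s}-1\right).\tag{5}
$$
Table 1 lists the weights, the coefficients and the pairs (5). For each $k$ we have $\sum_\ell\binom k\ell w_\ell=\gamma_k$. In each row, the pairs, weighted with $w_\ell$, add up to $(2-2s/k,\,-2s/k)$. □

| $k$ | nonzero weights | $s$ | $\ell$: $(d_{\ell,0},d_{\ell,1},\dots)$ → pair (5) |
|---|---|---|---|
| 2 | $w_1=1/2$ | 1 | 1: (−1, 1) → (2, −2) |
| 3 | $w_0=1/6$, $w_1=1/2$ | 1 | 0: (1) → (−1, −1); 1: (−1, 1) → (3, −1) |
| 4 | $w_1=3/8$, $w_2=1/8$ | 1 | 1: (−1/3, 1) → (2, −2/3); 2: (−1, 1) → (6, −2) |
| | | 2 | 1: (−1, 1) → (2, −2); 2: (−1, 0, 1) → (2, −2) |
| 5 | $w_1=1/5$, $w_2=3/20$ | 1 | 1: (0, 1/2) → (1/2, −1/2); 2: (−1, 1) → (10, −2) |
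| | | 2 | 1: (−1, 1) → (3, −1); 2: (−1, 1, 1) → (4, −4) |
| 6 | $w_1=1/18$, $w_2=w_3=2/27$ | 1 | 1: (0, 0) → (0, 0); 2: (−1/8, 1/4) → (5/2, −1/2); 3: (−1, 1) → (20, −4) |
| | | 2 | 1: (−1, 1) → (4, 0); 2: (−1, 1, 1) → (7, −5); 3: (−1, 0, 1) → (8, −4) |
| | | 3 | 1: (−1, 1) → (2, −2); 2: (−1, 0, 1) → (4, −4); 3: (−1, −1, 1, 1) → (8, −8) |
| 7 | $w_0=5/28$, $w_3=1/12$ | 1 | 0: (0) → (0, 0); 3: (−18/35, 24/35) → (144/7, −24/7) |
| | | 2 | 0: (−1) → (1, 1); 3: (−1, 1, 1) → (15, −9) |
| | | 3 | 0: (3/5) → (−3/5, −3/5); 3: (−1, −1, 1, 1) → (15, −9) |

Table 1: Weights and coefficients for Lemma 4

**Example 1** Let $k=5$ and $s=2$. The total weight is $5\cdot\frac15+10\cdot\frac3{20}=\frac52$. The row of Table 1 gives $\frac15(3,-1)+\frac3{20}(4,-4)=(\frac65,-\frac45)$, as required.

For an admissible system, define
$$
\psi^k_t=\varphi_t-\frac2k\,h .
$$
Since $h\ge0$, these functions are nondecreasing in $k$, and $\psi_t^k\le\varphi_t$.

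**Lemma 5** Consider a smooth admissible system on an open neighbourhood of $\Gamma$. Let $K\subseteq Z_1$ have $k$ elements, where $2\le k\le7$, and let $j\in K$. Then for every $p\in\Gamma$,
$$
\sum_{t\in K\setminus\{j\}}\bigl\langle\nabla\psi^k_t(p),\,e_t-e_j\bigr\rangle\le\gamma_k .\tag{6}
$$

**Proof:** For each nonempty $S\subseteq Z$, apply Lemma 4 to $S\cap K$ and call the coefficients $d_B(S)$. This defines vectors $d_B$ in the ambient space of $\Gamma$, with $\|d_B\|\le1$. Put $\bar e=\frac1k\sum_{t\in K}e_t$. Since $\sigma_{S\cap K}(t)=2e_t(S)-1$, equation (4) becomes
$$
\sum_Bw_B\,\sigma_B(t)\,d_B=2e_t-2\bar e\qquad(t\in K).\tag{7}
$$

If $j\notin B$, put $B'=B$ and $d'_B=d_B$. Otherwise put $B'=K\setminus B$ and $d'_B=-d_B$. In both cases $j\notin B'$ and $\sigma_{B'}(t)d'_B=\sigma_B(t)d_B$. So (7) for $t=j$ gives
$$
\sum_Bw_Bd'_B=2\bar e-2e_j=\frac2k\sum_{t\in K\setminus\{j\}}(e_t-e_j).
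$$
Subtracting (7) for $j$ from (7) for $t\ne j$ and dividing by 2 gives
$$
\sum_{B:\ t\in B'}w_Bd'_B=e_t-e_j .
$$
By these two identities, the left-hand side of (6) equals
$$
\sum_Bw_B\Bigl\langle\sum_{t\in B'}\nabla\varphi_t(p)-\nabla h(p),\ d'_B\Bigr\rangle=\sum_Bw_B\bigl\langle\nabla\Phi_{B'}(p),d'_B\bigr\rangle .
$$
Each of the last inner products is at most 1, because $\Phi_{B'}$ is 1-Lipschitz and $\|d'_B\|\le1$. □

For $k\ge3$, Lemma 5 bounds the *average* of $k-1$ directional derivatives by a number less than 1. To use it, we need a random path on which the terminal being followed is interchangeable with several others.

**Lemma 6** For $n\ge7$, we have $\displaystyle\frac{\beta_n}{n}\le0.8435+\frac2{n-6}$.

**Proof:** Take the system of Lemma 2 and smooth it by Lemma 3. Below, $\psi^k_t$ refers to the smoothed system.

**I) A random path.** Choose a sequence $j_0,j_1,\dots,j_6$ of distinct elements of $Z_1$ uniformly at random. Independently, choose $\xi_1,\dots,\xi_5$ independently and uniformly from $[0,\frac12]$, and put $\xi_6=\infty$.

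For $\tau\in[0,1]$, let $m=m(\tau)\in\{0,\dots,5\}$ be the largest index with $\xi_1+\dots+\xi_m\le\tau$. Define
$$
p(\tau)=(1-\tau)\,e_{j_0}+\sum_{i=1}^m\xi_i\,e_{j_i}+\Bigl(\tau-\sum_{i=1}^m\xi_i\Bigr)e_{j_{m+1}} .
$$
This is a continuous, piecewise linear path in $\Gamma$. It starts at $e_{j_0}$ and has velocity $e_{j_{m+1}}-e_{j_0}$.

Put $k(\tau)=2$ for $\tau<\frac12$ and $k(\tau)=m(\tau)+2$ for $\tau\ge\frac12$. Let
$$
\Psi(\tau)=\psi^{k(\tau)}_{j_0}(p(\tau)),\qquad
D(\tau)=\bigl\langle\nabla\psi^{k(\tau)}_{j_0}(p(\tau)),\ e_{j_0}-e_{j_{m(\tau)+1}}\bigr\rangle .
$$
Except at finitely many points, $\Psi'=-D$. Since $k(\tau)$ is nondecreasing, all jumps of $\Psi$ are upward. Hence
$$
\Psi(0)-\Psi(1)\le\int_0^1D(\tau)\,d\tau .\tag{8}
$$

**II) The endpoints.** By (3) and Lemma 3,
$$\mathbb E\,\Psi(0)\ge\beta_n/n-4\varepsilon.$$

The point $p(1)$ is determined by $j_1,\dots,j_6$ and the $\xi_i$. Given these, $j_0$ is uniform on the set $B=Z_1\setminus\{j_1,\dots,j_6\}$. For the unsmoothed system, $\sum_{t\in B}\varphi_t=\Phi_B+h\le2$ on $\Gamma$, because $\Phi_B$ and $h$ are 1-Lipschitz and vanish at $e_{z_1}$. Since $\psi^k_t\le\varphi_t$ in the smoothed system, we obtain
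$$\mathbb E\,\Psi(1)\le\frac2{n-6}+2\varepsilon.$$

**III) The integral.** For $\tau<\frac12$, Lemma 5 with $k=2$ gives $D(\tau)\le1$.

For the other half, let $\tau$ be uniform on $[\frac12,1]$ and independent of the earlier choices. Put $\xi_0=1-\tau$. Then $\xi_0,\dots,\xi_5$ are independent and uniform on $[0,\frac12]$.

Fix $m\in\{0,\dots,5\}$ and put $r=1-\xi_0-\dots-\xi_m$. The event $m(\tau)=m$ is the event $0\le r<\xi_{m+1}$, and on this event
$$
p(\tau)=\sum_{i=0}^m\xi_i\,e_{j_i}+r\,e_{j_{m+1}} .
$$
Permuting the pairs $(j_0,\xi_0),\dots,(j_m,\xi_m)$ preserves the joint distribution of all the random variables. It also preserves the event and the point $p(\tau)$. Conditionally on the event, $D(\tau)$ therefore has the same expectation as
$$
\frac1{m+1}\sum_{i=0}^m\bigl\langle\nabla\psi^{m+2}_{j_i}(p(\tau)),\ e_{j_i}-e_{j_{m+1}}\bigr\rangle .
$$
By Lemma 5 with $K=\{j_0,\dots,j_{m+1}\}$, this is at most $\gamma_{m+2}/(m+1)$.

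It remains to find the distribution of $m(\tau)$. We have $m(\tau)\ge m$ if and only if $2\xi_0+\dots+2\xi_m\le2$. By inclusion–exclusion for the volume of the corresponding part of the unit cube, this has probability
$$\frac{2^{m+1}-(m+1)}{(m+1)!}.$$
For $m=0,\dots,5$ these values are $1,1,\frac56,\frac12,\frac9{40},\frac{29}{360}$. So $m(\tau)$ takes the values $1,\dots,5$ with probabilities $\frac16,\frac13,\frac{11}{40},\frac{13}{90},\frac{29}{360}$, and
$$
\begin{aligned}
\mathbb E\,D(\tau)&\le\frac16\cdot\frac56+\frac13\cdot\frac34+\frac{11}{40}\cdot\frac58+\frac{13}{90}\cdot\frac{79}{135}+\frac{29}{360}\cdot\frac{65}{126}\\
&<0.1389+0.25+0.1719+0.0846+0.0416=0.687 .
\end{aligned}
$$

The right-hand side of (8) thus has expectation at most $\frac12+\frac12\cdot0.687=0.8435$. Combining this with II) and letting $\varepsilon\to0$ proves the lemma. □

## 5 Relation to the Relaxations for Subsets of Terminals

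We now show that the constraints (2.4) can be met at little extra cost by spreading the flow to each terminal over many copies of a network.

**Lemma 7** Let $G_0$ be a network with root $z_1$ and a set $Z_1$ of $n$ further terminals, no two of its terminals being adjacent. Suppose that every FST $T$ of $G_0$ has $c_T\ge|T|-1$, and that each $t\in Z_1$ is joined to $z_1$ by an FST of cost 1. Let $y^0\ge0$ satisfy (2.1) and (2.2) and have cost $\lambda n$.

Let $N\ge n$ be a prime, and let $1\le q\le N$ be an integer with $N-q+1\ge\max_ay^0_a$. Then there is a network $G$ with $nN+1$ terminals and at most $N^2|V(G_0)|$ vertices that satisfies part (a) of Theorem 1 and has
$$
v(LP_{qT+FB})\le\frac{N}{N-q+1}\,\lambda\,(|R|-1).
$$
If $q\ge2$, the constraints of $LP_{2T}$ may be added.

**Proof:** Identify $Z_1$ with a subset of the field $\mathbb F_N$, and put $R_1=Z_1\times\mathbb F_N$. For each $(u,u')\in\mathbb F_N^2$ take a copy of $G_0$. Identify its root with $z_1$ and its terminal $t$ with $(t,u+u't)$.

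The copies share no edges and no Steiner vertices. Every element of $R_1$ lies in exactly $N$ copies. Two distinct elements of $R_1$ lie together in at most one copy.

**I) The hypergraphic relaxation.** An FST of $G$ has no inner terminals, so it lies in a single copy and satisfies $c_T\ge|T|-1$. By (1.1), $v(LP_{FST})\ge|R|-1$. Joining every terminal to $z_1$ by an FST of cost 1 connects $R$ at cost at most $|R|-1$. Since $F$ contains the FSTs of an SMT, $v(LP_{FST})$ is at most the cost of an SMT. This proves (a).

**II) A fractional solution.** Let $y$ equal $y^0/(N-q+1)$ on every copy. Then $y$ satisfies (2.2) and (2.3). Its cost is $N^2\lambda n/(N-q+1)$, which is the stated bound.

Let $Q\subseteq R_1$ with $|Q|\le q$. Each $z\in Q$ lies in at least $N-q+1$ copies that contain no other element of $Q$. In each of them, $y$ admits a flow of value $1/(N-q+1)$ from $z_1$ to $z$. So there are unit flows $f^z\le y$ from $z_1$ to the terminals $z\in Q$ that use pairwise disjoint sets of arcs. In particular, (2.1) holds.

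Decompose each $f^z$ into paths and cycles, and choose one path at random according to the path weights. The union of the chosen paths contains an arborescence that is rooted at $z_1$ and contains $Q$. An arc $a$ belongs to it with probability at most $\sum_zf^z_a\le y_a$. Hence $y\in\mathcal P_Q$.

For $|Q|=2$, the two flows $f^z$, with zero common flow, satisfy the constraints of $LP_{2T}$. □

**Proof of Theorem 1:** Put $n=20007$. Lemma 6 gives $\beta_n<0.8436\,n$, so there is a finite set $U$ with $b(U)<0.8436\,n$.

Obtain $G_0$ from $G(U)$ by subdividing each edge between two terminals into two edges of cost $\frac12$. An optimal solution for $b(U)$ carries over to a vector $y^0$ on $G_0$ of the same cost, and (2.2) holds with equality at the new vertices. By Lemma 1, $G_0$ satisfies the assumptions of Lemma 7, with $\lambda<0.8436$.

Apply Lemma 7 with any sufficiently large prime $N$ and $q=\lfloor10^{-4}N\rfloor$. As $G_0$ is fixed, the network has $O(|R|^2)$ vertices. Moreover,
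$$
\frac N{N-q+1}\,\lambda<\frac{0.8436}{0.9999}<0.84375=\frac{27}{32}.
$$
The same solution is feasible for all smaller values of $q$. With $\alpha=10^{-4}/(n+1)$ we have $\alpha|R|\le10^{-4}N$, which completes the proof. □

## 6 Concluding Remarks

We have shown that the advantage of the hypergraphic relaxation over the directed cut relaxation with flow-balance constraints can exceed $32/27$. On the same networks the hypergraphic relaxation is exact, and describing the connection problem exactly for every set of at most $\alpha|R|$ terminals does not reduce the gap below this value.

The worst-case ratio remains undetermined; our bound and [11] place it between $32/27$ and $12/7$. Our proof gives no explicit size for the base network and says nothing about the geometric instances tested in [13].

The constraints (2.4) treat different sets $Q$ independently. Theorem 1 therefore does not cover relaxations that tie the flows for different sets together, such as the common-flow relaxation of [12] or the path-based hierarchy of Filipecki and Van Vyve [6]. It would be interesting to know how far these can fall below the hypergraphic bound.
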